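# Borrowing information without harm: exactly minimax joint estimation of multiple covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**
Joint estimators of several covariance matrices gain accuracy when the groups are alike, but they can damage a group that differs from the rest. We show that in high dimensions this danger can be removed from every estimator at little cost. Consider $p$-variate normal samples under the Stein loss, with $n\ge p$ degrees of freedom in each group. Given any joint estimator, there is another whose risk in each group never exceeds the exact minimax risk, which is of order $p^2/n$. When $n/p$ is bounded away from one, its risk exceeds that of the given estimator by at most a constant times $(p/n)\log(n+h)$, where $e^h$ bounds the relative eigenvalues of the groups. For $n$ close to $p$, the factor $p/n$ becomes $p^{4/5}$. No smoothness or structure is required of the given estimator. The same guarantee holds against oracle shrinkage towards the pooled covariance matrix. For $n/p$ bounded away from one, we prove that the order of the cost is optimal when $h$ lies between a fixed power of $n$ and $e^p$. The estimators are obtained by an existence argument, and no efficient algorithm is claimed.

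**Keywords** Aggregation · Covariance matrices · Joint estimation · Minimax estimator · Oracle inequality · Stein loss function

## 1 Introduction

When covariance matrices are needed for several related populations, such as tissues in a gene expression study or classes in discriminant analysis, it is natural to let the groups share information. The gain can be large if the groups resemble each other in the way the method anticipates. Otherwise, a group may be estimated far worse than it would have been alone.

Many ways of sharing information are available. Friedman (1989) mixed each sample covariance matrix with the pooled one, Hoff (2009) modelled the eigenvectors hierarchically, and Guo et al. (2011) and Danaher et al. (2014) encouraged a common graph. Hu et al. (2021) sought a decision-theoretic justification of pooling that needs no structural assumption. They proved that, for any covariance matrices, some amount of pooling lowers the average risk below that of the sample covariance matrices. They also estimated the best amount consistently for fixed dimension. That amount depends on the unknown matrices, so these results do not yield an estimator that is safe in finite samples. Moreover, a small average risk does not protect an individual group.

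Finite-sample protection is the subject of a separate literature. James and Stein (1961) found the minimax risk for one covariance matrix under the Stein loss. Further minimax estimators were given by Dey and Srinivasan (1985) and Perron (1992), and Loh (1991) developed the equivariant theory for two groups. These results concern special formulas whose unbiased risk estimates can be controlled. They do not cover the joint methods above, or the nonlinear shrinkage of Ledoit and Wolf (2018).

In this paper, we ask how much of the benefit of an *arbitrary* estimator must be given up to make it exactly minimax in every group. Let the group have $n$ degrees of freedom, with $n/p>1$ bounded away from one, and let its covariance matrix be within a factor $e^h$ of the others. We show that the cost, as a fraction of the minimax risk, is at most of order

$$\frac{\log(n+h)}{p}.$$

Thus the cost is negligible for polynomial sample sizes unless the eigenvalue ratios are doubly exponential in $p$. We also show that the order is attained for $n^C\le h\le e^p$. The upper bound extends to a countable list of estimators, which gives a safe version of oracle pooling with unequal sample sizes and a separate intensity for each group. Both extensions were proposed as future work by Hu et al. (2021).

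The compromise between Bayes and minimax risk goes back to Hodges and Lehmann (1952), whose duality argument we use; see also Efron and Morris (1972) and Bickel (1983). For normal means, George (1986) and Bhagwat et al. (2026) constructed minimax estimators that shrink towards several targets. Results on combining estimators without splitting the sample cover affine estimators (Leung and Barron 2006; Dalalyan and Salmon 2012) and Lipschitz estimators (Bellec and Zhang 2021). We know of no earlier result that makes an arbitrary covariance estimator exactly minimax at a vanishing relative cost.

Our main step bounds the Bayes value of knowing which of several priors generated the data. It uses a version of de Bruijn's identity (Stam 1959; Guo et al. 2005) on the cone of positive definite matrices. The small amount by which a Dey–Srinivasan estimator beats the minimax risk then absorbs the remaining error, in the spirit of Brown (1971). The lower bound combines the invariance argument of Hunt and Stein (see Kiefer 1957) with random coding and threshold decoding (Shannon 1957).

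Section 2 gives the upper bounds and their consequences, and Sect. 3 gives the lower bound. Section 4 discusses the limitations, and Sect. 5 contains all proofs.

## 2 Safe estimation of the covariance matrices

Let $S_g\sim W_p(n_g,\Sigma_g)$, $g=1,\dots,G$, be independent Wishart matrices with $n_g\ge p\ge2$. For a normal sample of size $n_g+1$, $S_g$ is the centred matrix of sums of squares and products. An estimator is any Borel function of the data with positive definite values. We use the Stein loss

$$L(\widehat\Sigma,\Sigma)=\operatorname{tr}(\widehat\Sigma\Sigma^{-1})-\log\det(\widehat\Sigma\Sigma^{-1})-p .$$

For one matrix $S\sim W_p(n,\Sigma)$, write $R(\widehat\Sigma,\Sigma)$ for the risk. James and Stein (1961) showed that the minimax risk is

$$r=r(n,p)=\sum_{i=1}^p\{\log d_i-E\log\chi^2_{n-i+1}\},\qquad d_i=n+p-2i+1 .$$

It is of order $p^2/n$, and is strictly smaller than the risk of $S/n$.

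Throughout, we fix $\gamma\in(0,1]$ and put

$$a=a(n,p)=\begin{cases}p/n,& n\ge(1+\gamma)p,\\ p^{4/5},& p\le n<(1+\gamma)p.\end{cases}$$

The letters $c$ and $C$ denote positive constants that depend only on $\gamma$ and may change from line to line. Weights $\pi_1,\pi_2,\dots$ are always positive, with sum at most one.

### 2.1 A single group

Let $\kappa(\Sigma)$ be the condition number of $\Sigma$, and let $\ell(\Sigma)=\log\{n+\log\kappa(\Sigma)\}$.

**Theorem 1** *Let $n\ge p\ge2$, and let $\delta_1,\delta_2,\dots$ be any finite or countable list of estimators based on $S$, with weights $\pi_j$. There is an estimator $\widehat\Sigma$ such that, for every $\Sigma$ and $j$,*

$$R(\widehat\Sigma,\Sigma)\le r,\qquad R(\widehat\Sigma,\Sigma)\le R(\delta_j,\Sigma)+Ca\{\ell(\Sigma)+\log(1/\pi_j)\}.\tag{1}$$

The proof is in Sect. 5.1. The first inequality has no remainder term. As an example, let $p/n$ tend to a limit in $(0,1)$ and let $\kappa(\Sigma)$ be at most polynomial in $p$. Then the nonlinear shrinkage estimator of Ledoit and Wolf (2018) has an exactly minimax version whose risk per dimension is larger by at most $O(p^{-1}\log p)$. The same is true of the graphical lasso with any tuning rule.

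### 2.2 Several groups

Let $G\ge2$. For an estimator $\delta$ of $\Sigma_g$ that uses all the groups, write $R_g(\delta)=EL(\delta,\Sigma_g)$. We call $\delta$ *safe* if $R_g(\delta)\le r(n_g,p)$ for all $\Sigma_1,\dots,\Sigma_G$. No smaller bound is possible, because the other groups supply only independent randomization when their parameters are held fixed.

Let $\rho(A,B)$ be the largest absolute value of the logarithm of an eigenvalue of $A^{-1}B$. This is a metric, and we measure heterogeneity by

$$h_g=\max_k\rho(\Sigma_k,\Sigma_g).$$

An estimator is *affine equivariant* if replacing every $S_k$ by $AS_kA^T$ replaces $\delta$ by $A\delta A^T$, for every invertible $A$.

**Theorem 2** *Assume that $n_k\ge p\ge2$ for all $k$. Fix $g$, and let $\delta_1,\delta_2,\dots$ be any estimators of $\Sigma_g$ based on $S_1,\dots,S_G$, with weights $\pi_j$. There is an estimator $\widehat\Sigma_g$ with the following properties.*

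(a) *For every $\Sigma_g$ and every value of $(S_k)_{k\ne g}$, its conditional risk is at most $r(n_g,p)$. In particular, it is safe.*

(b) *For all $\Sigma_1,\dots,\Sigma_G$ and all $j$,*
$$R_g(\widehat\Sigma_g)\le R_g(\delta_j)+Ca(n_g,p)\{\log(n_g+h_g)+\log(1/\pi_j)\}.$$

(c) *It is affine equivariant if all the $\delta_j$ are.*

The proof is in Sect. 5.2. Applying the theorem to each $g$ protects all groups at once, with a constant that does not depend on $G$. By (a), the protection survives arbitrary misspecification of the other groups, provided their matrices are positive definite and independent of $S_g$. Property (c) depends on having several groups. With one group, the affine equivariant estimators are the multiples of $S$, and none of them is minimax.

### 2.3 Pooled shrinkage and empirical Bayes estimation

For $\alpha\in[0,1]$ and a nonempty set $\mathcal I$ of groups, define

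$$\widehat\Sigma_g(\alpha,\mathcal I)=\alpha\frac{S_g}{n_g}+(1-\alpha)\frac{\sum_{k\in \mathcal I}S_k}{\sum_{k\in \mathcal I}n_k},\qquad k(\mathcal I)=\min(|\mathcal I|,G-|\mathcal I|).$$

Hu et al. (2021) studied the case in which $\mathcal I$ contains all groups, so that $k(\mathcal I)=0$, with equal sample sizes and a common $\alpha$.

**Theorem 3** *If all $n_k\ge p\ge2$, there are safe, affine equivariant estimators such that, for every $g$ and all $\Sigma_1,\dots,\Sigma_G$,*

$$R_g(\widehat\Sigma_g)\le\inf_{\alpha,\mathcal I}\Big[R_g\{\widehat\Sigma_g(\alpha,\mathcal I)\}+Ca(n_g,p)\{\log(n_g+h_g)+k(\mathcal I)\log G\}\Big].$$

With many groups one can compete with more than linear shrinkage. Suppose that $n_g=n$ and that the $\Sigma_g$ are drawn independently from a distribution $U$. The one-group Bayes risk $r_U$ is then a lower bound for every joint estimator, even one that knows $U$.

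**Theorem 4** *Fix $n\ge p\ge2$ and $h>0$. There are estimators, safe for every $G$, such that*

$$\limsup_{G\to\infty}EL(\widehat\Sigma_g,\Sigma_g)\le r_U+Ca(n,p)\log(n+h)$$

*for every $U$ supported on $\{\Sigma:\rho(\Sigma,I)\le h\}$.*

Theorems 3 and 4 are proved in Sects. 5.3 and 5.4. In Theorem 4, the assumptions on $U$ are needed only for the gain. Safety holds whether or not they are true.

## 3 The cost of safety

One might expect that the dependence on $h_g$ could be removed, since an estimator can stop borrowing when the groups are far apart. For general estimators it cannot be removed.

**Theorem 5** *There are constants $c,C_0>0$ with the following property. Let $n=n_g\ge(1+\gamma)p$ and $C_0\log n\le u\le p$. Then there is an estimator $\delta$ of $\Sigma_g$ such that every safe estimator $\widehat\Sigma_g$ satisfies*

$$R_g(\widehat\Sigma_g)\ge R_g(\delta)+c\,\frac pn\,u$$

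*at some parameter with $h_g\le e^u$.*

The proof is in Sect. 5.5. A safe estimator never loses more than $r$ against any competitor. Theorems 2 and 5 therefore give

$$\sup_\delta\ \inf_{\widehat\Sigma_g\text{ safe}}\ \sup_{h_g\le H}\{R_g(\widehat\Sigma_g)-R_g(\delta)\}\ \asymp\ r(n,p)\min\Big(1,\frac{\log H}{p}\Big)$$

whenever $n\ge(1+\gamma)p$ and $\min(p,\log H)\ge C_0\log n$. In this range, safety has a vanishing relative cost for all estimators if and only if $\log H=o(p)$.

## 4 Conclusion

Under the Stein loss, a method for borrowing information can be designed for the structure one hopes to find, and then made exactly minimax in every group. The cost is a vanishing fraction of the minimax risk when $\log(n_g+h_g)=o(p)$ and $n_g\ge(1+\gamma)p$. For $p\le n_g<(1+\gamma)p$, the same holds when $\log(n_g+h_g)=o(p^{1/5})$.

The cost is additive, so a risk already below $a\log(n_g+h_g)$ need not be preserved. The lower bound uses very ill-conditioned matrices. It does not settle the cost for bounded heterogeneity, the exponent $4/5$, or the dependence on $\pi_j$. Our estimators solve an infinite-dimensional convex feasibility problem, and computing them efficiently remains open. The quadratic loss, which Hu et al. (2021) also studied, is not covered.

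## 5 Proofs

We begin with four lemmas about one matrix $S\sim W_p(n,\Sigma)$. We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_s$ for the $L^s$ norm of a random variable. Put

$$W=\frac1nS^{1/2}\Sigma^{-1}S^{1/2},\qquad \zeta=\frac{n^2}{4}\|W-I\|^2-\frac{n(p+1)}4\operatorname{tr}W .$$

The eigenvalues of $nW$ are distributed as those of $ZZ^T$, where $Z$ is a $p\times n$ standard normal matrix. We represent an estimator by the *rule* $B=nS^{-1/2}\widehat\Sigma S^{-1/2}$, whose loss is

$$\operatorname{tr}(BW)-\log\det B-\log\det W-p.\tag{2}$$

We shall use the fact that, with probability at least $1-2e^{-v^2/2}$, all singular values of $Z$ are within $\sqrt p+v$ of $\sqrt n$ (Davidson and Szarek 2001).

**Lemma 1** *For $n\ge p\ge2$ and $s\ge2$, the following hold, with $C_s$ depending only on $s$.*

(a) *$\|L(S/n,\Sigma)\|_s\le C_sp$, and $r\le Cp^2/n$.*

(b) *$\big\|\exp|\ell(S)-\ell(\Sigma)|\big\|_s\le C_s$.*

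(c) *$\|\zeta\|_s\le Cnp\sqrt s\,(1+s/p)^{3/2}$.*

(d) *If $n\le2p$ and $1\le K\le p$, then $E\log\det\{I+(KW)^{-1}\}\le CpK^{-1/2}\log p$.*

*Proof* (a) The variable $n\operatorname{tr}W$ is $\chi^2_{np}$, and $\det(nW)$ is a product of independent $\chi^2_\nu$ variables with $n-p<\nu\le n$. The moment bound follows from $\|\log(\chi_\nu^2/\nu)\|_s\le C_s$ and $\sum_\nu\log(n/\nu)\le\sum_{i\le p}\log(p/i)\le p$. Also,

$$r\le EL(S/n,\Sigma)\le\sum_\nu\{\log(n/\nu)+2/\nu\}\le Cp^2/n.$$

(b) We have $|\log\kappa(S)-\log\kappa(\Sigma)|\le\log\kappa(W)$. Since $|\log x|\le1+(x-1-\log x)$, the right side is at most $2+L(S/n,\Sigma)$. Hence $\exp|\ell(S)-\ell(\Sigma)|\le1+\{2+L(S/n,\Sigma)\}/n$, and (a) applies.

(c) Since $E\|ZZ^T-nI\|^2=np(p+1)$, we have $E\zeta=0$. The gradient of $\zeta$ with respect to $Z$ is $(ZZ^T-nI)Z-(p+1)Z/2$. When the singular values are within $\sqrt p+v$ of $\sqrt n$, its norm is at most $Cnp(1+v/\sqrt p)^3$. Now apply the Gaussian inequality $\|F-EF\|_s\le C\sqrt s\,\||\nabla F|\|_s$ (Pisier 1986).

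(d) Append $k=\lceil n/\sqrt K\rceil+1$ independent normal columns to $Z$, and let $V\succeq ZZ^T$ be the resulting Wishart matrix. Then

$$\log\det\{ZZ^T+(n/K)I\}\le\log\det V+(n/K)\operatorname{tr}V^{-1}.$$

Here $E\operatorname{tr}V^{-1}=p/(n+k-p-1)\le p\sqrt K/n$. Finally,

$$E\log\det V-E\log\det ZZ^T=\sum_{i=1}^k(E\log\chi^2_{n+i}-E\log\chi^2_{n-p+i})\le Ck\log p. \qquad\square$$

Let $l_1>\dots>l_p$ and $u_1,\dots,u_p$ be the eigenvalues and eigenvectors of $S$. Put $x_i=\log l_i$ and $y_i=x_i-p^{-1}\sum_kx_k$. Following Dey and Srinivasan (1985), define the base rule

$$B_0=n\sum_i\psi_iu_iu_i^T,\qquad \psi_i=\frac1{d_i}-\frac{y_i}{4n^2(1+|y|^2)} .$$

The $\psi_i$ increase with $i$, and $|d_i\psi_i-1|\le1/2$.

**Lemma 2** *If $n\ge p\ge4$, then $R(B_0,\Sigma)\le r-ce^{-5\ell(\Sigma)}$.*

*Proof* For bounded functions $\psi_i(x)$ with bounded derivatives, Stein's identity (Stein 1986; Sheena 1995) states that

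$$E\sum_i\psi_il_iu_i^T\Sigma^{-1}u_i=E\Big[\sum_i\Big(d_i\psi_i+2\frac{\partial\psi_i}{\partial x_i}\Big)+2\sum_{i<k}\frac{(\psi_i-\psi_k)l_k}{l_i-l_k}\Big].\tag{3}$$

The last sum is nonpositive when the $\psi_i$ are nondecreasing in $i$. With $z_i=d_i\psi_i-1$, we obtain

$$R(B_0,\Sigma)-r\le E\sum_i\{z_i-\log(1+z_i)+2\partial\psi_i/\partial x_i\}.$$

Put $b=\{4n^2(1+|y|^2)\}^{-1}$. Since $d_i\le2n$, we have $\sum_i\{z_i-\log(1+z_i)\}\le\sum_iz_i^2\le b$. Direct differentiation gives $\sum_i\partial\psi_i/\partial x_i\le-(p-3)b$. Hence $R(B_0,\Sigma)\le r-Eb$. Lemma 1(b) gives $E|y|^2\le pEe^{2\ell(S)}\le Cpe^{2\ell(\Sigma)}$. Jensen's inequality and $p\le n\le e^{\ell(\Sigma)}$ complete the proof. $\square$

In the next two lemmas, $p$ is at least a large constant $p_0$. We restrict the rules to a set on which the loss is strongly convex, using parameters $q$ and $K$ chosen as follows.

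- If $n\ge(1+\gamma)p$, let $q=0$. Choose a constant $K$ so large that $[1/K,K]$ contains every $n\psi_i$, and contains the spectrum of $W$ with probability at least $1-2e^{-cn}$.
- Otherwise, let $K=p^{2/5}$ and $q=\lceil n/K\rceil$. Then $n\psi_i\in[1/K,K]$ for $i\le p-q$.

In both cases $K^2p/n\le Ca$. Partition matrices into blocks of sizes $p-q$ and $q$ in the basis $u_1,\dots,u_p$. Define the compact convex set

$$\mathcal A(S)=\big\{\operatorname{diag}(B',(B_0)_{22}):K^{-1}I\preceq B'\preceq KI\big\},$$

and let $\mathcal D$ be the set of rules with $B(S)\in\mathcal A(S)$. It contains $B_0$.

**Lemma 3** *There is a measurable pointwise operation that turns any rule $B$ into a rule $\widetilde B\in\mathcal D$ with $R(\widetilde B,\Sigma)\le R(B,\Sigma)+Ca\log n$ for all $\Sigma$.*

*Proof* First replace $B$ by $\operatorname{diag}(B',(B_0)_{22})$, where $B'=\{(B^{-1})_{11}\}^{-1}$. This does nothing if $q=0$.

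The loss (2) is twice the Kullback–Leibler divergence of $N(0,W)$ from $N(0,B^{-1})$, which cannot increase on passing to the first block. The replacement therefore increases the loss by at most

$$\operatorname{tr}\{(B_0)_{22}W_{22}\}-\log\det(B_0)_{22}+\log\det(W^{-1})_{22}.$$

The first term has mean at most $Cq$, by (3) applied to the nondecreasing sequence $\psi_i1\{i>p-q\}$. The second is at most $q\log4$. The third is at most $q\log K+\log\det\{I+(KW)^{-1}\}$. When $q>0$, Lemma 1(d) bounds the expected total by $Cp^{4/5}\log p$.

Next clip the eigenvalues of $B'$ to $[1/K,K]$. Define the nonnegative convex function

$$\phi(x)=\{Kx-1-\log(Kx)\}1\{x<1/K\}+\{x/K-1-\log(x/K)\}1\{x>K\}.$$

An eigenvalue $b$ with unit eigenvector $v$ contributes $bx-\log b$ to (2), where $x=v^TWv$. Clipping increases this by at most $\phi(x)$. By convexity, the total increase is at most $\operatorname{tr}\phi(W)$.

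If $q=0$, this is at most $L(S/n,\Sigma)$, and it vanishes when the spectrum of $W$ lies in $[1/K,K]$. Its mean is then at most $Cpe^{-cn}\le Ca$. If $q>0$, use $\phi(x)\le\log\{1+1/(Kx)\}+x/K$ and Lemma 1(d). $\square$

The next lemma is the main step. The priors $U_j$ are not normalized, and $U_0$ may have arbitrarily large mass.

**Lemma 4** *Let $B_1,\dots,B_J\in\mathcal D$, and let $U_0,\dots,U_J$ be finitely supported positive measures. Assume that $U_1,\dots,U_J$ are supported on $\{\Sigma:\ell(\Sigma)\le p\}$. There is $B_*\in\mathcal D$ such that*

$$\sum_{j=0}^J\int\{R(B_*,\Sigma)-R(B_j,\Sigma)\}\,dU_j\le Ca\Big[\int e^{-6\ell}\,dU_0+\sum_{j=1}^J\int\{\ell+\log(1/\pi_j)\}\,dU_j\Big].\tag{4}$$

*Proof* Give the positive definite cone its invariant Riemannian metric, in which the tangent vector $S^{1/2}VS^{1/2}$ at $S$ has length $\|V\|$. Integrals over $S$ are taken with respect to its volume measure. The density of $S$ is then $f_\Sigma\propto(\det W)^{n/2}e^{-n\operatorname{tr}W/2}$. Omitting any zero measures, define

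$$m_j=\int f_\Sigma\,dU_j,\quad m=\sum_jm_j,\quad H_j=\frac1{m_j}\int Wf_\Sigma\,dU_j,\quad H=\sum_j\frac{m_j}mH_j .$$

*Step 1: reduction to posterior means.* Let $B_*(S)$ minimize $\operatorname{tr}(BH)-\log\det B$ over $\mathcal A(S)$. This function is $K^{-2}$-strongly convex there, so

$$\operatorname{tr}\{(B_j-B_*)H\}-\log\det B_j+\log\det B_*\ge\frac{\|B_j-B_*\|^2}{2K^2}.$$

Replacing $H$ by $H_j$ and completing the square shows that the left side becomes at least $-K^2\|H_j-H\|^2/2$. By (2), the left side of (4) is therefore at most

$$\frac{K^2}2\sum_j\int m_j\|H_j-H\|^2.\tag{5}$$

*Step 2: integration by parts.* The geodesics through $S$ are $S^{1/2}e^{tV}S^{1/2}$. An orthonormal basis of the symmetric matrices satisfies $\sum_VV^2=(p+1)I/2$. Differentiating along these geodesics gives

$$\nabla\log f_\Sigma=\frac n2(I-W),\qquad\Delta\log f_\Sigma=-\frac{n(p+1)}4\operatorname{tr}W,\qquad\Delta f_\Sigma=\zeta f_\Sigma .$$

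Since $\sum_jm_j\nabla\log(m_j/m)=0$, we obtain

$$\frac{n^2}4\sum_j\int m_j\|H_j-H\|^2=\sum_j\int\nabla m_j\cdot\nabla\log\frac{m_j}m=\sum_j\int(\Delta m_j)\log\frac m{m_j}=\sum_jI_j,\tag{6}$$

where $I_j=\int E_\Sigma\{\zeta\log(m/m_j)\}\,dU_j$.

To justify the middle equality, note that the priors have finite support. Hence $\log(m/m_j)$, the gradients of $\log m_j$ and $\log m$, and $\Delta m_j/m_j$ grow at most polynomially in $\operatorname{tr}S$. The vector field $\log(m/m_j)\nabla m_j$ and its divergence are thus integrable. On a complete manifold, such a divergence integrates to zero (Gaffney 1954).

*Step 3: the terms with $j\ge1$.* Put $m_+=m-m_0$ and $M=m_++e^{-6\ell(S)}m_0$. Then

$$0\le\log(m/m_j)\le6\ell(S)+\log(1/\pi_j)+v_j,\qquad v_j=\log(1+\pi_jM/m_j).$$

Since $\log^2(1+x)\le x$ for $x\ge0$, we have $|\zeta|v_j\le\zeta^2/(np)+np\,\pi_jM/m_j$. Lemma 1 gives $\|\zeta\|_2\le Cnp$, $\|\ell(S)\|_2\le C\ell(\Sigma)$ and $Ee^{-6\ell(S)}\le Ce^{-6\ell(\Sigma)}$. Using $\sum_j\pi_j\le1$ and $\ell\ge1$, we find that $\sum_{j\ge1}I_j$ is at most $Cnp$ times the bracket in (4).

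*Step 4: the term with $j=0$.* Let $t(S)=C_1np\,\ell(S)\{1+\ell(S)/p\}^2$, with $C_1$ a large constant. Both $\log(m/m_0)$ and its square are at most $m_+/m_0$. Splitting $\zeta$ at $t(S)$ gives

$$I_0\le\int\{t(S)+1\}m_++\int E_\Sigma\{\zeta-t(S)\}_+^2\,dU_0.\tag{7}$$

When $\ell(\Sigma)\le p$, Lemma 1(b) gives $E_\Sigma t(S)\le Cnp\,\ell(\Sigma)$. The first term in (7) is therefore at most $Cnp\sum_{j\ge1}\int\ell\,dU_j$.

For the second term, fix any $\Sigma$, and write $\ell=\ell(\Sigma)$ and $s=16\ell$. On the event $\ell(S)\ge\ell/2$, Lemma 1(c) gives $t(S)\ge e\|\zeta\|_s$ if $C_1$ is large enough. This event contributes at most $e^{2-s}\|\zeta\|_s^2\le Ce^{-6\ell}$.

The complementary event has probability at most $Ce^{-20\ell}$, by Lemma 1(b) with moment order $40$. It contributes at most $C\|\zeta\|_4^2e^{-10\ell}\le Ce^{-6\ell}$.

Thus $I_0$ is also at most $Cnp$ times the bracket in (4). Combining (5), (6) and $K^2p/n\le Ca$ proves the lemma. $\square$

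### 5.1 Proof of Theorem 1

If $p<p_0$, then $r\le Ca$, and any minimax estimator satisfies (1). Assume that $p\ge p_0$, and use Lemma 3 to replace each $\delta_j$ by a rule $B_j\in\mathcal D$.

Regard $\mathcal D$ as a subset of $L^2$ of the law $W_p(n,I)$. It is bounded, closed and convex, and hence compact and metrizable in the weak topology. The risk is convex in $B$ and, by dominated convergence, norm continuous on $\mathcal D$. It is therefore weakly lower semicontinuous. Consider the constraints

$$R(B,\Sigma)\le R(B_0,\Sigma)+Cae^{-6\ell(\Sigma)}\quad\text{for all }\Sigma,$$

$$R(B,\Sigma)\le R(B_j,\Sigma)+Ca\{\ell(\Sigma)+\log(1/\pi_j)\}\quad\text{for }j\ge1,\ \ell(\Sigma)\le p .$$

By Lemma 4, every nonnegative combination of finitely many constraints is satisfied by some rule in $\mathcal D$. The minimax theorem of Fan (1953) shows that every finite set of constraints has a common solution. By compactness, one rule $B$ satisfies them all.

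We have $ae^{-\ell}\le p^{-1/5}$. For large $p_0$, the first constraint and Lemma 2 therefore give $R(B,\Sigma)\le r$. The second constraint and Lemma 3 give the other inequality in (1) when $\ell(\Sigma)\le p$. When $\ell(\Sigma)>p$, it follows from $r\le Cp^2/n\le Ca\ell(\Sigma)$. $\square$

### 5.2 Proof of Theorem 2

Write $n=n_g$, $Y=(S_k)_{k\ne g}$ and $\Psi=\sum_{k\ne g}S_k$. Given $Y$, the matrix $\Psi^{-1/2}S_g\Psi^{-1/2}$ is Wishart with parameter $\Sigma'=\Psi^{-1/2}\Sigma_g\Psi^{-1/2}$. Apply Theorem 1 to the correspondingly transformed $\delta_j$, and transform back. For each value of $Y$, we obtain an estimator whose conditional risk satisfies (1) with $\ell(\Sigma')$.

The choice can be made measurably in $Y$. This is clear if $p<p_0$. Otherwise, the risk of a rule in $\mathcal D$ is continuous in $\Sigma'$. It therefore suffices to impose (1), with the modified rules $B_j$, on a countable dense set of parameters. The pairs $(Y,B)$ satisfying these conditions form a Borel set with nonempty compact sections. Such a set has a Borel selection (Kechris 1995, Theorem 18.18), and a Borel map into $L^2$ has a jointly measurable version. Call the resulting estimator $\widetilde\Sigma(S_g;Y)$. It satisfies (a).

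For (b), let $P=\sum_kw_kS_k/n_k$ be any deterministic convex combination, and let $W_k$ be the matrix $W$ of group $k$. We have

$$e^{-h_g}\lambda_{\min}(W_k)\Sigma_g\preceq S_k/n_k\preceq e^{h_g}(\operatorname{tr}W_k)\Sigma_g .$$

Concavity of the logarithm gives $\rho(P,\Sigma_g)\le h_g+\sum_kw_k\{\operatorname{tr}W_k+1+L(S_k/n_k,\Sigma_k)\}$. By Lemma 1(a),

$$\|\rho(P,\Sigma_g)\|_2\le h_g+Cp.\tag{8}$$

Since $\Psi$ is proportional to such a $P$, Jensen's inequality gives $E\ell(\Sigma')\le\log(n+2h_g+Cp)\le C\log(n+h_g)$. This proves (b).

For (c), put $A=O\Psi^{-1/2}$ and average over a Haar orthogonal matrix $O$:

$$\widehat\Sigma_g=\int A^{-1}\widetilde\Sigma(AS_gA^T;AYA^T)A^{-T}\,dO .$$

For invertible $M$, the matrices $(M\Psi M^T)^{-1/2}M$ and $\Psi^{-1/2}$ differ by an orthogonal factor on the left. Hence $\widehat\Sigma_g$ is affine equivariant.

Given $Y$ and $O$, the matrix $A$ is fixed. Each integrand satisfies the same conditional bounds, because the $\delta_j$ are equivariant and both the loss and $\ell(\Sigma')$ are invariant. Convexity of the loss passes the bounds to the average. $\square$

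### 5.3 Proof of Theorem 3

Write $n=n_g$ and $P_1=S_g/n$, and let $P_2$ be the pooled matrix of $\mathcal I$. Apply Theorem 2 to the estimators

$$e^{-i_1/n}P_1+e^{-i_2/n}P_2,\qquad i_1,i_2\in\{0,1,\dots,\infty\}\text{ not both infinite},$$

for all $\mathcal I$. Use the weights $\omega_{i_1}\omega_{i_2}(2G)^{-k(\mathcal I)}/4$, where $\omega_i=(i+2)^{-2}$ and $\omega_\infty=1/4$. Their sum is at most one, since at most $2G^k$ sets have $k(\mathcal I)=k$.

Fix the parameters, $\alpha$ and $\mathcal I$. Round $\alpha$ and $1-\alpha$ down to the grid. The trace term of the loss does not increase, and the determinant term increases by at most $p/n$. The larger coefficient remains at least $1/(2e)$.

Put $\tau=n(n+h_g)^2$. If the smaller coefficient is below $e^{-\tau}$, replace it by zero. With $x=\rho(P_1,P_2)$, this increases the loss by at most

$$p\log(1+2e^{1+x-\tau})\le Cp(1+x^2)/\tau,$$

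as one sees by treating $x\le\tau/2$ and $x>\tau/2$ separately. By (8), the expected increase is at most $Cp/n$.

Every remaining finite index is at most $n\tau$. The resulting estimator thus has $\log(1/\pi)\le C\{\log(n+h_g)+k(\mathcal I)\log G\}$, and Theorem 2 gives the result. $\square$

### 5.4 Proof of Theorem 4

We use the empirical Bayes construction of Robbins (1964). Let $\mathcal K=\{\Sigma:\rho(\Sigma,I)\le h\}$. Up to a known factor, the marginal density of $S$ is the Laplace transform in $\Sigma^{-1}/2$ of the measure $(\det\Sigma)^{-n/2}dU$, evaluated on the open positive definite cone. It therefore determines $U$.

The map from distributions on $\mathcal K$ to marginal laws is thus a continuous injection of a compact space. Let $\widehat U$ minimize the bounded Lipschitz distance between the marginal law and the empirical law of $(S_k)_{k\ne g}$, with the minimizer chosen measurably. Then $\widehat U\to U$ weakly, almost surely.

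The estimator $\delta=\{E_{\widehat U}(\Sigma^{-1}\mid S_g)\}^{-1}$ lies in $\mathcal K$ and converges almost surely to the Bayes estimator. By bounded convergence, its integrated risk tends to $r_U$. Apply Theorem 2 to $\delta$, noting that $h_g\le2h$. $\square$

### 5.5 Proof of Theorem 5

Set $\Sigma_k=I$ for $k\ne g$. By convexity, averaging a safe estimator over the other groups gives a one-group minimax estimator with no larger risk. It suffices to treat one group. Taking $C_0$ large makes $p$ large, so we may assume that $n\ge p+2$.

Write $\Sigma=\Theta\Theta^T$ and $S=TT^T$, with $\Theta$ and $T$ in the group of lower triangular matrices with positive diagonal. Then $T=\Theta A$, where $A$ has independent entries $A_{jj}^2\sim\chi^2_{n-j+1}$ and $A_{ij}\sim N(0,1)$ for $i>j$.

In this proof we write an estimator as $TB(T)T^T$. Its loss is $\lambda(B,A)=L(ABA^T,I)$. Let $D=EA^TA=\operatorname{diag}(d_j)$. The James–Stein estimator has $B=D^{-1}$, and its loss $\lambda_0(A)$ has mean $r$ and second moment at most $n^{O(1)}$.

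*Step 1: a nearly invariant prior.* Write $\Theta=N\operatorname{diag}(e^{\theta_j})$, with $N$ unit lower triangular. The right Haar measure is $d\mu\propto dN\,d\theta$. Put $\Lambda=e^u/(5p)$ and

$$F=\{\Theta:0\le N_{ij}\le1\ (i>j),\ -2j\Lambda\le\theta_j\le-(2j-1)\Lambda\},$$

and normalize $\mu$ so that $\mu(F)=1$. On $F$ we have $\|N\|\le p$ and $\|N^{-1}\|\le p2^p$, so $\rho(\Sigma,I)\le5p\Lambda=e^u$.

Right multiplication by $A$ shifts $\theta_j$ by $\log A_{jj}$. Since $\theta_i-\theta_j\le-\Lambda$ for $i>j$, it moves each entry of $N$ by at most $e^{-\Lambda}\sum_{i>j}|A_{ij}|/A_{jj}$. A union bound gives

$$\int_FP(\Theta A\notin F)\,d\mu(\Theta)\le\eta,\qquad\eta=n^{O(1)}e^{-u}.\tag{9}$$

*Step 2: every minimax estimator is close to the James–Stein estimator on most of $F$.* Let $\mathcal E_T$ be the event $\{TA^{-1}\in F\}$. By right invariance, minimaxity implies

$$r\ge\int E\{\lambda(B(T),A);\mathcal E_T\}\,d\mu(T).\tag{10}$$

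Right invariance and (9) also show that $F'=\{T\in F:P(\mathcal E_T^c)\le\sqrt\eta\}$ has measure at least $1-\sqrt\eta$.

Fix $T\in F'$, and let $b_1,\dots,b_p$ be the eigenvalues of $B(T)D$. By the Cauchy–Schwarz inequality, $E(A^TA;\mathcal E_T)\succeq(1-\eta')D$, where $\eta'=n^{O(1)}\eta^{1/4}$. Using $r=-E\log\det(A^TAD^{-1})$ in the same way, we get

$$\begin{aligned}E\{\lambda(B(T),A);\mathcal E_T\}&\ge\sum_i\{(1-\eta')b_i-P(\mathcal E_T)\log b_i\}+r-p-\eta'\\&\ge r+\frac12\sum_i(b_i-1-\log b_i)-Cp\eta' .\end{aligned}$$

The second line follows by minimizing $(1/2-\eta')b-\{P(\mathcal E_T)-1/2\}\log b$ over $b>0$.

Insert this into (10) and apply Markov's inequality. There is a set $\mathcal B\subset F$ with

$$\mu(\mathcal B)\le\beta,\qquad\beta=n^{O(1)}e^{-u/4},$$

such that $\sum_i(b_i-1-\log b_i)\le n^{-4}$ on $F\setminus\mathcal B$. There $|b_i-1|\le2n^{-2}$, and so

$$\lambda(B(T),A)\ge\lambda_0(A)-2n^{-2}\{\operatorname{tr}(AD^{-1}A^T)+p\}.\tag{11}$$

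The subtracted term has mean at most $4/n$. The set $\mathcal B$ depends on the estimator, but $\beta$ does not.

*Step 3: a likelihood window.* The density of $A$ with respect to $\mu$ is $f(A)\propto e^{-\|A\|^2/2}\prod_jA_{jj}^{d_j}$. For $X\sim\chi_\nu^2$, we have $\operatorname{Var}(\log X)\le2/\nu+4/\nu^2$ and $\operatorname{Cov}(X,\log X)=2$, and hence $\operatorname{Var}(\nu\log X-X)\le4$. Taking $\nu=n-j+1\ge\gamma p$ and $d_j=\nu+p-j$, we obtain $\operatorname{Var}\{\log f(A)\}\le Cp^2$.

Also, $\lambda_0(A)\ge\sum_{i>j}A_{ij}^2/(2n)$. With probability at least $1/4$, therefore, $\lambda_0(A)\ge cp^2/n$ and $\log f(A)$ lies in a fixed interval of length $Cp$. Divide this interval into pieces of length $u/8$. For some $t>0$, with $t'=te^{u/8}$,

$$E\{\lambda_0(A);t\le f(A)<t'\}\ge c_1pu/n.\tag{12}$$

*Step 4: a random competitor.* Let $\mu_l$ be the image of $\mu$ under inversion. It is a left Haar measure, and $\chi=d\mu/d\mu_l$ is multiplicative. Let $\Pi$ be a Poisson process on $F$ with intensity $\sigma\mu_l$, where $\sigma=t/n^4$. Let $U$ put mass $\chi(\Theta)/\sigma$ at each point of $\Pi$. Its mean is the restriction of $\mu$ to $F$, so its total mass $|U|$ has mean one.

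Define $\delta$ as follows. If some $\Theta'\in\Pi$ has $f(\Theta'^{-1}T)\ge t$, output $\Theta'\Theta'^T$ for the first such point in lexicographic order. Otherwise, output the James–Stein estimate.

Suppose that the true $\Theta$ belongs to $\Pi$. The loss of $\delta$ is at most $\lambda_0(A)1\{f(A)<t\}$ plus the sum of the losses of the other points that pass the threshold. For fixed $T$, the map $\Theta'\mapsto\Theta'^{-1}T$ carries $\mu_l$ to $\mu$. By the Mecke formula for Poisson processes, the mean of this sum is at most

$$\frac\sigma t\,E\big(\|AA'^{-1}\|^2-p\big)\le\frac1{n^4}\cdot\frac{np^2}{n-p-1}\le\frac1n,$$

where $A'$ is an independent copy of $A$. Thus

$$E_\Pi\int R(\delta,\Sigma)\,dU\le E\{\lambda_0;f<t\}+1/n.\tag{13}$$

*Step 5: comparison.* Define

$$Q(T)=\sigma^{-1}\sum_{\Theta\in\Pi}\big(\lambda_0f\,1\{f<t'\}\big)(\Theta^{-1}T).$$

The Poisson mean and variance formulas give $E_\Pi Q(T)^2\le r^2+(t'/\sigma)E\lambda_0^2\le n^{O(1)}e^{u/8}$. Since $\chi$ is multiplicative, a change of variables gives

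$$\int E\{\lambda_0;f<t',\ \Theta A\in\mathcal B\}\,dU=\int_{\mathcal B}Q\,d\mu\le\Big(\beta\int_FQ^2d\mu\Big)^{1/2}.$$

Retain only the loss on the event $\{f(A)<t',\ \Theta A\in F\setminus\mathcal B\}$, and apply (11). Every minimax estimator then satisfies

$$\int R(\widehat\Sigma,\Sigma)\,dU\ge|U|\big[E\{\lambda_0;f<t'\}-4/n\big]-\int E\{\lambda_0;\Theta A\notin F\}\,dU-\Big(\beta\int_FQ^2d\mu\Big)^{1/2}.\tag{14}$$

The right side does not depend on $\widehat\Sigma$. By (9) and the bounds on $Q$ and $\beta$, its last two terms have total mean at most $n^{O(1)}e^{-u/16}$. This is at most $1/n$ for large $C_0$.

Subtract $\int R(\delta,\Sigma)\,dU+|U|c_1pu/(2n)$ from the right side of (14). By (12) and (13), the result has mean at least $(c_1pu/2-6)/n>0$. Fix a realization of $\Pi$ for which it is positive. For the corresponding $\delta$, every minimax estimator satisfies

$$\int\big\{R(\widehat\Sigma,\Sigma)-R(\delta,\Sigma)-c_1pu/(2n)\big\}\,dU>0 .$$

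The integrand is positive at some point of $\Pi\subset F$, where $h_g\le e^u$. $\square$
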